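# A short proof of the risk bound for Boosting based on Markov resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives an elementary proof of the main excess risk bound of Jiang, Zou, Xu, Xu and Tang (2020) for Boosting with uniformly ergodic Markov chain (u.e.M.c.) examples. We bound the sample error by a convex combination of suprema over thinned chains and apply Jensen's inequality to its exponential. The only result quoted in this proof is Hoeffding's lemma. No capacity assumption is needed, and five of the seven terms of the original bound disappear. The original statement is false if both the weights and the number $T$ of rounds are unrestricted. With $N$ examples per round, we prove it for arbitrary weights when $\ln T=O(N^b)$, for any $b<1$, and for all $T$ when the weights are nonrandom or have bounded ratios. A counterexample excludes $b=1$. Consistency and a learning rate follow as $N\to\infty$.

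*Keywords:* Boosting; Consistency; Uniformly ergodic Markov chain; Excess risk

## 1. Introduction

Boosting builds a classifier from a weighted vote of base classifiers, and a basic question is whether the risk of the vote approaches the Bayes risk. For independent examples, Lugosi and Vayatis (2004) answered this question for regularized Boosting, and Bartlett and Traskin (2007) answered it for AdaBoost with early stopping. For dependent examples, Lozano, Kulkarni and Schapire (2005) treated regularized Boosting under $\beta$-mixing, and Steinwart, Hush and Scovel (2009) proved consistency of support vector machines. Mohri and Rostamizadeh (2008) obtained Rademacher bounds from the independent blocks of Yu (1994), and Habib and Shihab (2026) applied them to votes over a finite class. Kuznetsov and Mohri (2017) handled nonstationary processes by sub-sample selection.

Jiang et al. (2020) studied a vote of $T$ regularized kernel classifiers, each trained on $N$ u.e.M.c. examples. Their main result, Theorem 1, is an excess risk bound, from which they derive their statements on consistency and rates. Its proof combines:

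- a risk bound for one base classifier and a Markov chain concentration inequality, both from Xu et al. (2015);
- a lemma of Agarwal and Duchi (2013);
- two entropy theorems, for VC classes and for convex hulls.

In this article we prove the bound without any of these results. The contributions are as follows.

- Two short propositions and one convexity argument give an explicit, dimension-free bound for all $N$, all $T$ and all weights.
- This bound implies the inequality of Jiang et al. under a growth condition on the weights, which is automatic for fixed $T$. The condition cannot be omitted. Their consistency and rate statements also need correction, because both fail if $N$ is fixed.

Section 2 fixes the setting. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The proofs of the results in Section 3 are in the appendices.

## 2. Preliminaries

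### 2.1. Notations and definitions

Let $\mathcal X$ be a compact metric space and $\rho$ a distribution on $\mathcal Z=\mathcal X\times\{-1,1\}$. Write $L(\cdot)$ for the misclassification rate and $L^*$ for the Bayes risk. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$, and put $\kappa=\sup_x\sqrt{K(x,x)}$. Then $g(x)=\langle g,K_x\rangle_K$ and $|g(x)|\le\kappa\|g\|_K$. The space $\mathcal H_K$ is separable, so the suprema below are measurable.

The loss $\phi:\mathbb R\to[0,\infty)$ is convex and $L_\phi$-Lipschitz, with $\phi(0)=1$. Differentiability and strict convexity are not required. For $z=(x,y)$ put $\phi(g,z)=\phi(yg(x))$ and $R_\phi(g)=\int\phi(g,z)\,d\rho$. For $\lambda>0$ define
$$
g_\lambda=\arg\min_{g\in\mathcal H_K}\{R_\phi(g)+\lambda\|g\|_K^2\},\qquad
\mathcal D(\lambda)=R_\phi(g_\lambda)+\lambda\|g_\lambda\|_K^2-R^\circ .
$$
Here $R^\circ$ is a reference value. Jiang et al. take $R^\circ=R_\phi(f_\rho)$, where $f_\rho$ is the regression function, whereas consistency calls for $R^\circ=\inf_fR_\phi(f)$. Theorems 1 and 2 hold for either choice. As in their paper, we assume $\mathcal D(\lambda)\le C_s\lambda^s$ for some $0<s\le1$.

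### 2.2. u.e.M.c.

Let $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. If $h$ takes values in an interval of length $c$, then
$$
\Big|\int h\,d\mu-\int h\,d\nu\Big|\le c\,d_{TV}(\mu,\nu). \tag{1}
$$

**Definition 1.** A Markov chain with transition kernel $\mathrm P$ and stationary distribution $\rho$ is *uniformly ergodic* if there are $\gamma_0<\infty$ and $0<\eta<1$ such that
$$
d_{TV}(\mathrm P^\tau(\cdot|z),\rho)\le\gamma_0\eta^\tau\qquad(z\in\mathcal Z,\ \tau\ge1).
$$

The initial distribution is arbitrary. Risks are measured under the stationary distribution, as is implicit in the proofs of Jiang et al.

## 3. Consistency and learning rate

For $1\le t\le T$, let the block $D_t=(Z_{t,1},\dots,Z_{t,N})$ satisfy Definition 1, with common $\rho,\gamma_0,\eta$. Nothing is assumed about the dependence between blocks. In particular, all $n=NT$ examples may form one u.e.M.c. The base functions are
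$$
g_t=\arg\min_{g\in\mathcal H_K}\Big\{\frac1N\sum_{i=1}^N\phi(g,Z_{t,i})+\lambda\|g\|_K^2\Big\}. \tag{2}
$$
The weights $\alpha_t\ge0$ are not all zero and may depend on all the data. The output is the sign of
$$
\tilde f_T=\sum_{t=1}^T\alpha_t'g_t,\qquad \alpha_t'=\frac{\alpha_t}{\alpha_1+\dots+\alpha_T}.
$$

Theorem 1 of Jiang et al. (2020) asserts that
$$
\mathbb E[R_\phi(\tilde f_T)-R^\circ]\le
\frac2{\sqrt\lambda}\Big(\frac{112C_\varsigma(\kappa+1)\|\Gamma_0\|^2}{N}\Big)^{1/(1+\varsigma)}+\frac32C_s\lambda^s+Q \tag{3}
$$
with confidence $1-\delta$, once $n$ exceeds a constant multiple of $(\ln(6/\delta))^{(2+r)/r}$. Here
$$
\begin{aligned}
Q={}&\frac{(\tau-1)L_\phi G}{n-N}+L_\phi G\gamma_0\eta^\tau
+\frac{56\ln(3/\delta)(\kappa\sqrt{C_s}\lambda^{(s-1)/2}+B)\|\Gamma_0\|^2}{N}\\
&+\Big(\frac{56M_{\phi,d}^2\|\Gamma_0\|^2\ln(3/\delta)}{n}\Big)^{1/2}
+\Big(\frac{112\|\Gamma_0\|^2\tilde CM_{\phi,1}^2L_\phi^r}{n}\Big)^{1/(2+r)} .
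\end{aligned}
$$
The integer $\tau\ge1$ is arbitrary. The positive quantities $\|\Gamma_0\|,G,B,M_{\phi,d},M_{\phi,1},\tilde C,r$ are mixing, boundedness and capacity constants. Our proof uses only $Q\ge0$. The exponent $\varsigma>0$ is asserted to exist (their Proposition 2), and $C_\varsigma$ is unspecified. Since (3) carries both an expectation and a confidence level, we prove it both in expectation and with high probability.

The weights enter through a single number. Choose constants $w_t$ with $\alpha_t'\le w_t$ almost surely, and put
$$
A=w_1+\dots+w_T\ge1 .
$$

**Remark 1.** One can always take $A=T$. For nonrandom weights one can take $A=1$. If $0<\alpha_{\min}\le\alpha_t\le\alpha_{\max}$, one can take $A=\alpha_{\max}/\alpha_{\min}$ for every $T$.

The algorithms SVM-BM and ISVM-BM of Jiang et al. use $\alpha_t=\frac12\ln\frac{1-e_t}{e_t}$, where $e_t$ is an error frequency on a subset of a training set of size $S$. Provided these weights are positive and finite, they lie in $[1/S,\frac12\ln S]$, which gives $A=\frac12S\ln S$ for every $T$.

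Let
$$
\mathcal B=\{g\in\mathcal H_K:\|g\|_K\le\lambda^{-1/2}\},\qquad a=L_\phi\kappa/\sqrt\lambda .
$$
Comparison with $g=0$ shows that $g_t,g_\lambda\in\mathcal B$. For $m\ge1$ define
$$
W(z_1,\dots,z_m)=\sup_{g\in\mathcal B}\sum_{i=1}^m\big[R_\phi(g)-\phi(g,z_i)+\phi(g_\lambda,z_i)-R_\phi(g_\lambda)\big].
$$
Since $|\phi(g,z)-1|\le a$ on $\mathcal B$, changing one argument changes $W$ by at most $4a$. The following two propositions are proved in Appendix B.

**Proposition 1.** *If $Z_1,\dots,Z_m$ are independent with law $\rho$, then $\mathbb E\,W(Z_1,\dots,Z_m)\le2a\sqrt m$.*

**Proposition 2.** *Suppose that, for each $i\ge2$, the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$ is within $\varepsilon$ of $\rho$ in total variation. Then for every $\theta>0$,*
$$
\ln\mathbb E\,e^{\theta W(Z_1,\dots,Z_m)}\le\theta a(6\sqrt m+4m\varepsilon)+2m\theta^2a^2 .
$$

The main results follow. They are proved in Appendix C.

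**Theorem 1.** *For integers $N,T,\tau\ge1$, $\lambda>0$ and $0<\delta\le1$, put*
$$
\mathcal E(\delta)=\frac{L_\phi\kappa}{\sqrt\lambda}\Big[8\gamma_0\eta^\tau+\sqrt{\frac\tau N}\Big(9+4\sqrt{\ln(A/\delta)}\Big)\Big].
$$
*Then $\mathbb E[R_\phi(\tilde f_T)-R^\circ]\le\mathcal D(\lambda)+\mathcal E(1)$. Moreover, with probability at least $1-\delta$,*
$$
R_\phi(\tilde f_T)-R^\circ\le\mathcal D(\lambda)+\mathcal E(\delta).
$$

**Theorem 2 (the bound of Jiang et al.).** *Fix $c>0$, $0\le b<1$ and any $\varsigma>(1+b)/(1-b)$. There is a constant $C_\varsigma$, depending only on $c,b,\varsigma,L_\phi,\kappa$ and the mixing constants, such that the following hold for all $N,T,\lambda$ and $\delta$.*

*(i) If $\ln A\le cN^b$, then (3) holds, even with $Q$ replaced by $0$.*

*(ii) If $\ln(A/\delta)\le cN^b$, then the same inequality without the expectation holds with probability at least $1-\delta$.*

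For fixed $T$, neither part adds a hypothesis to those of Jiang et al. Part (i) applies with $A=T$ and $b=0$. Their lower bound on $n$ gives the condition of part (ii) with $b=r/(2+r)$.

**Theorem 3.** *Let $R^\circ=\inf_fR_\phi(f)$, and let $\phi$ be differentiable at $0$ with $\phi'(0)<0$. Let $N\to\infty$, with $T$, $\lambda$ and the weights allowed to vary, and put $\omega=(1+\ln N)(1+\ln A)/N$. If $\lambda\to0$ and $\omega/\lambda\to0$, then*
$$
\mathbb E\,L(\operatorname{sign}\tilde f_T)\to L^* .
$$
*For the hinge loss and $\lambda=\omega^{1/(2s+1)}$,*
$$
\mathbb E\,L(\operatorname{sign}\tilde f_T)-L^*=O\big(\omega^{s/(2s+1)}\big).
$$

**Remark 2.** Jiang et al. pass through the empirical risk of the vote on all $n$ examples. This requires a uniform bound over a convex hull, and also a bound for each $g_t$ on the other blocks. Applying convexity directly to the true risk removes both tasks. The dependence within blocks and the dependence of the weights on the data are then handled together, in inequality (6).

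Another short approach is the stability argument used by Steinwart et al. (2009). It bounds $\|g_t-g_\lambda\|_K$ with a factor $\lambda^{-1}$, so by itself it does not give the factor $\lambda^{-1/2}$ in (3).

**Remark 3.** The individual techniques are known.

- Proposition 1 is the classical symmetrization and contraction bound (Ledoux & Talagrand, 1991; Bartlett & Mendelson, 2002), proved one coordinate at a time as in Meir and Zhang (2003).
- Proposition 2 is the martingale argument of McDiarmid (1989), with a bias at each step.
- For a single block, the closest work is the sub-sample analysis of Kuznetsov and Mohri (2017). Similar thinning appears in Agarwal and Duchi (2013) and in Abélès, Clerico and Neu (2024).
- Combining dependent subsums by convexity of the exponential goes back to Hoeffding (1963); see also Janson (2004).

What is added here is their combination into a direct proof of (3), together with the limits on that statement shown next.

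## 4. Discussions and explanations

All the examples use independent samples, which satisfy Definition 1 with $\gamma_0=1$ and $\eta=1/2$. The logistic loss is $\log_2(1+e^{-v})$ and the hinge loss is $\max\{1-v,0\}$.

### 4.1. The condition on the weights

We show that Theorem 2 fails at $b=1$, whatever $\varsigma$ and $C_\varsigma$ are. Let $\mathcal X$ be one point and $K=1$, so that $\mathcal H_K=\mathbb R$. Use the logistic loss and $\mathrm P(Y=1)=3/4$. Then $R_\phi$ decreases strictly up to its minimizer $\ln3$, and $f_\rho=1/2$. For either reference value, $R^\circ<R_\phi(0)=1$ and $\mathcal D(\lambda)\le2\lambda$.

Take $T=5^N$ and put all the weight on the smallest $g_t$. With probability $1-(1-4^{-N})^T\to1$, some block has only negative labels. On this event $\tilde f_T<0$, so $R_\phi(\tilde f_T)>1$. The left side of (3) is therefore at least $1-R^\circ-o(1)$.

Now fix $\delta$ and take $\lambda=N^{-1/(1+\varsigma)}$ and $\tau=N$. The right side of (3) tends to zero, even if $G$ and $\tilde C$ grow polynomially in $N$. Hence (3) is false without a restriction. The original proof applies a bound valid for one fixed block to a block selected from the data.

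### 4.2. The block size

Theorems 2 and 3 of Jiang et al. claim consistency and the rate $\ln T/T$ as $T\to\infty$. Both fail for every fixed $N$, even with equal weights. The cause is the familiar one that averaging does not remove the bias of small samples (see Rosenblatt & Nadler, 2016).

Let $\mathcal X=\{x_+,x_-\}$, with $K(x_+,x_+)=K(x_-,x_-)=1$ and $K(x_+,x_-)=1/2$. Give mass $p=1/(10N)$ to $(x_-,-1)$ and mass $1-p$ to $(x_+,1)$, so that $L^*=0$. Use either loss. The function $h=2K_{x_+}-2K_{x_-}$ has $h(x_\pm)=\pm1$ and $\|h\|_K=2$. Comparison with $\ln(1/\lambda)\,h$ gives $\mathcal D(\lambda)\le C\sqrt\lambda$.

Let $\lambda\to0$ in any way as $T\to\infty$. A block containing only $x_+$ gives $g_t=vK_{x_+}$, where $v$ minimizes $\phi(v)+\lambda v^2$. For small $\lambda$ we have $v\ge1$ and $\phi(v)\le4\lambda v$. Indeed, $v=1$ for the hinge loss, and $2\lambda v=-\phi'(v)\ge\phi(v)/2$ for the logistic loss. On any block, comparison with $vh$ gives
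$$
\lambda\|g_t\|_K^2\le\phi(v)+4\lambda v^2\le8\lambda v^2,
$$
so $g_t(x_-)\ge-3v$.

The fraction $q_T$ of blocks containing only $x_+$ tends almost surely to $(1-p)^N\ge9/10$. Eventually, therefore,
$$
\tilde f_T(x_-)\ge v\big(q_T/2-3(1-q_T)\big)>0,
$$
and the misclassification rate stays at least $p$.

### 4.3. The exponent $\varsigma$

Jiang et al. claim only that some $\varsigma>0$ exists. One might hope that any exponent in a bound $C_\varsigma\epsilon^{-\varsigma}$ for the metric entropy of the unit ball would work. This stronger statement is false for $R^\circ=\inf_fR_\phi(f)$.

On the one-point space, every $\varsigma>0$ is such an exponent. Use the hinge loss, equal weights and $\mathbb EY=N^{-1/2}$. Then $g_t\in[-1,1]$, $R_\phi(g)=1-g/\sqrt N$ on that interval, and $\mathcal D(\lambda)\le\lambda$. Also $g_t\le0$ whenever the labels in $D_t$ have a nonpositive sum. By the central limit theorem this event has probability bounded away from zero. So the left side of (3) is at least a constant times $N^{-1/2}$.

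If $\varsigma<1/3$, choose $1/2<\beta<(1-\varsigma)/(1+\varsigma)$. With $\lambda=N^{-\beta}$, $T=5^N$ and $\tau=N$, the right side of (3) is $o(N^{-1/2})$. We make no claim about $1/3\le\varsigma\le1$.

## 5. Conclusions

The excess risk bound for Boosting based on Markov resampling follows from one exponential moment estimate and convexity. The proof needs no covering numbers and no assumption on the dependence between blocks. It covers arbitrary weights for up to $\exp(cN^b)$ rounds, for every $b<1$, and weights with bounded ratios for any number of rounds. The unrestricted statement is false, and consistency in general requires the block size to grow.

## Appendix A

Lemma 1 is used in Proposition 2. Lemma 2 is used only to pass to misclassification rates in Theorem 3.

**Lemma 1** (Hoeffding, 1963). *If $V$ takes values in an interval of length $c$, then $\ln\mathbb Ee^{\theta V}\le\theta\,\mathbb EV+\theta^2c^2/8$ for all real $\theta$.*

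**Lemma 2** (Bartlett, Jordan & McAuliffe, 2006). *Let $\phi\ge0$ be convex and differentiable at $0$, with $\phi'(0)<0$. There is a convex $\psi:[0,1]\to[0,\infty)$ such that $\psi(\nu_k)\to0$ implies $\nu_k\to0$, and every measurable $f$ satisfies*
$$
\psi\big(L(\operatorname{sign}f)-L^*\big)\le R_\phi(f)-\inf_{f'}R_\phi(f').
$$
*For the hinge loss, $\psi(\nu)=\nu$.*

## Appendix B

**Proof of Proposition 1.** The terms containing $g_\lambda$ do not depend on $g$ and together have mean zero, so we may delete them. Let $Z=(X,Y)$ and $Z'$ have law $\rho$, and let $\sigma$ be a uniform sign, all independent. For any bounded continuous $\Psi:\mathcal B\to\mathbb R$, with suprema over $\mathcal B$,
$$
\begin{aligned}
\mathbb E\sup_g[\Psi(g)+R_\phi(g)-\phi(g,Z)]
&\le\mathbb E\sup_g[\Psi(g)+\sigma\phi(g,Z')-\sigma\phi(g,Z)]\\
&\le\mathbb E\sup_g[\Psi(g)+2\sigma\phi(g,Z)]\\
&=\tfrac12\mathbb E\sup_{g,h}[\Psi(g)+\Psi(h)+2\phi(g,Z)-2\phi(h,Z)]\\
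&\le\tfrac12\mathbb E\sup_{g,h}[\Psi(g)+\Psi(h)+2L_\phi(g(X)-h(X))]\\
&=\mathbb E\sup_g[\Psi(g)+2L_\phi\sigma g(X)].
\end{aligned}
$$
The first line uses $R_\phi(g)=\mathbb E\phi(g,Z')$ and the symmetry of $(Z,Z')$. The second uses convexity of the supremum. The fourth uses the Lipschitz condition, where the absolute value can be dropped by exchanging $g$ and $h$.

Apply this inequality to each of the $m$ summands in turn, conditioning on the other summands and taking their sum as $\Psi$. With independent signs $\sigma_i$, we get
$$
\mathbb EW\le2L_\phi\,\mathbb E\sup_{g\in\mathcal B}\sum_i\sigma_ig(X_i)
=\frac{2L_\phi}{\sqrt\lambda}\,\mathbb E\Big\|\sum_i\sigma_iK_{X_i}\Big\|_K\le2a\sqrt m .
$$
The last step holds because the squared norm has mean $\sum_i\mathbb EK(X_i,X_i)\le m\kappa^2$. ∎

**Proof of Proposition 2.** For $0\le i\le m$ put
$$
V_i=\int W(Z_1,\dots,Z_i,z_{i+1},\dots,z_m)\,d\rho(z_{i+1})\cdots d\rho(z_m).
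$$
Then $V_m=W(Z_1,\dots,Z_m)$, and Proposition 1 gives $V_1\le V_0+4a\le6a\sqrt m$.

Let $i\ge2$ and fix $Z_1,\dots,Z_{i-1}$. As a function of $Z_i$, the increment $V_i-V_{i-1}$ has $\rho$-mean zero and takes values in an interval of length $4a$. By (1), its conditional mean is at most $4a\varepsilon$. Lemma 1 gives
$$
\mathbb E\big[e^{\theta(V_i-V_{i-1})}\mid Z_1,\dots,Z_{i-1}\big]\le e^{4\theta a\varepsilon+2\theta^2a^2}.
$$
Applying this for $i=m,m-1,\dots,2$ proves the claim. ∎

## Appendix C

**Proof of Theorem 1.** Put $\xi=R_\phi(\tilde f_T)-R^\circ-\mathcal D(\lambda)$. Since $\tilde f_T,g_\lambda\in\mathcal B$, we have $\xi\le2a$. So we may assume $\tau\le N$.

Split each block into $\tau$ thinned chains, and set
$$
W_{t,j}=W(Z_{t,j},Z_{t,j+\tau},Z_{t,j+2\tau},\dots),\qquad1\le j\le\tau .
$$
Each thinned chain has length at most $2N/\tau$. By the Markov property, it satisfies the hypothesis of Proposition 2 with $\varepsilon=\gamma_0\eta^\tau$. Hence, for $\theta>0$,
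$$
\mathbb E\,e^{\theta\tau W_{t,j}/N}\le e^{\theta\mu+\theta^2v},\qquad
\mu=a\big(9\sqrt{\tau/N}+8\gamma_0\eta^\tau\big),\quad v=4a^2\tau/N. \tag{4}
$$

By (2), $\frac1N\sum_i[\phi(g_t,Z_{t,i})-\phi(g_\lambda,Z_{t,i})]\le\lambda\|g_\lambda\|_K^2$. Taking $g=g_t$ in each supremum therefore gives
$$
R_\phi(g_t)-R^\circ-\mathcal D(\lambda)=R_\phi(g_t)-R_\phi(g_\lambda)-\lambda\|g_\lambda\|_K^2\le\frac1N\sum_{j=1}^\tau W_{t,j}. \tag{5}
$$
By convexity of $R_\phi$, it follows that $\xi\le\sum_{t,j}(\alpha_t'/\tau)(\tau W_{t,j}/N)$. The coefficients $\alpha_t'/\tau$ sum to one. So Jensen's inequality gives, almost surely,
$$
e^{\theta\xi}\le\sum_{t,j}\frac{\alpha_t'}\tau e^{\theta\tau W_{t,j}/N}\le\sum_{t,j}\frac{w_t}\tau e^{\theta\tau W_{t,j}/N}. \tag{6}
$$
The last coefficients are nonrandom, so (4) yields $\mathbb Ee^{\theta\xi}\le Ae^{\theta\mu+\theta^2v}$.

By Markov's inequality, $\xi\le\mu+\theta v+\theta^{-1}\ln(A/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, the same expression with $\delta=1$ bounds $\mathbb E\xi$. Optimizing over $\theta$ gives $\mu+2\sqrt{v\ln(A/\delta)}=\mathcal E(\delta)$. ∎

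**Proof of Theorem 2.** Apply Theorem 1 with $\tau=1+\lfloor\ln N/\ln(1/\eta)\rfloor$, so that $\eta^\tau\le1/N$. Then
$$
\mathcal E(\delta)\le C\sqrt{\frac{(1+\ln N)(1+\ln(A/\delta))}{\lambda N}}, \tag{7}
$$
where $C$ depends only on $L_\phi,\kappa,\gamma_0,\eta$. Suppose $\ln(A/\delta)\le cN^b$, taking $\delta=1$ for part (i). Since $(1-b)/2>1/(1+\varsigma)$, the right side of (7) is at most $C'\lambda^{-1/2}N^{-1/(1+\varsigma)}$, where $C'$ depends only on $C,c,b,\varsigma$. Define $C_\varsigma$ by
$$
2\big(112C_\varsigma(\kappa+1)\|\Gamma_0\|^2\big)^{1/(1+\varsigma)}=C'
$$
and use $\mathcal D(\lambda)\le C_s\lambda^s$. ∎

**Proof of Theorem 3.** Lemma 2, Jensen's inequality, Theorem 1 and (7) give
$$
\psi\big(\mathbb E\,L(\operatorname{sign}\tilde f_T)-L^*\big)\le C_s\lambda^s+C\sqrt{\omega/\lambda}.
$$
Both claims follow. ∎
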